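# Secure Sensor Design Against Consecutive Infiltration: Rare Handovers Can Cause Exponential Damage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far linear secure sensor design extends to consecutive infiltrations, which Sayin and Başar discard as rare. We keep their attack model, in which a new attacker presumes that the friendly controller has been in charge so far. The plant is open-loop stable, and control changes hands undetected with a small probability $\rho$ at each of $n$ stages. Periodic disclosure of the state always keeps the added cost at $O(n/\log(1/\rho))$. Suppose that the optimal stationary sensor makes the friendly compensator unstable and that explicit nondegeneracy conditions hold. Then, for zero attack targets and $n\ge C\log(1/\rho)$, no linear sensor improves on this order, even with memory and added noise. In such instances, at $\rho=n^{-2}$, every sensor that is optimal against a single infiltration has expected cost exponential in $n$, whereas an unprotected sensor costs $O(n)$. A two-dimensional example satisfies all the conditions.

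## I. Introduction

An attacker who has taken over the controller of a stochastic system still depends on its sensors. The designer can therefore limit the damage by choosing what the sensors reveal. In [1], Sayin and Başar formulate this choice as a Stackelberg game in which a jump process decides who holds the controller. Their equilibrium is defined over all jump sequences. They then truncate it to sequences with at most one infiltration, and leave consecutive infiltration open [1, Remarks 5 and 7].

The semi-definite programming (SDP) approach of [1] comes from [2]. In [3], it is extended to linear sensors with memory and added noise, and to the worst distribution over attacker types. There, one agent controls the plant throughout the horizon. In all these analyses, the agent in charge knows the past inputs, and the cost is affine in the estimation error covariances.

After a second infiltration, the new agent reconstructs the past by running the friendly compensator on outputs that this compensator did not generate. It is classical that a stabilizing compensator can itself be unstable [4], and that a compensator left outside the loop needs care when it is switched in [5], [6]. The remedies in [5], [6] change the controller, which a sensor designer cannot do to an attacker. In [7], Umsonst and Sandberg show that unstable controller dynamics can keep the controller's state confidential. We show that such instability can also be created by optimal sensor design, and we quantify the cost of containing it through the sensor.

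We ask two questions: "Is it safe to discard consecutive infiltrations because they are rare?" and "If not, what must a linear sensor pay to withstand them?" For open-loop stable plants, small $\rho$, and the attack model of [1], our contributions are as follows:

- Any linear memoryless sensor can be protected by disclosing the state once every $\Theta(\log(1/\rho))$ stages, at an added cost of $O(n/\log(1/\rho))$.
- On a class of *fragile* instances, defined in Section V, the optimal sensors of the truncated problem have exponential expected cost, even when the discarded sequences are exponentially unlikely.
- On fragile instances with zero attack targets and $n\ge C\log(1/\rho)$, every linear sensor pays $\Omega(n/\log(1/\rho))$, although only about $\rho n$ handovers are expected. This includes the sensors of [3].
- In an explicit family, the added cost changes from $O(1+\rho n)$ to $\Theta(n/\log(1/\rho))$ at an exact threshold on the noise correlation.

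Section II gives the model, and Section III describes the controllers' reactions. Sections IV and V prove the upper and lower bounds. Section VI gives the example, and Section VII concludes.

**Notations:** A prime on a vector or matrix denotes transposition, and $\|x\|_Q^2=x'Qx$. A matrix is *stable* if its spectral radius is less than one. The constants $c,C,\rho_0>0$ and $q\in(0,1)$, and those implicit in $O(\cdot)$, may change between occurrences. They depend on the instance, but not on $n$, $\rho$, or the sensor.

## II. Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+v_k,\qquad k=1,\dots,n,$$
where $A$ is stable. The vectors $x_1\sim\mathbb N(0,\Sigma_1)$ and $v_k\sim\mathbb N(0,\Sigma_v)$ in $\mathbb R^m$ are independent, with $\Sigma_1,\Sigma_v\succ O$.

*Sensors.* The designer commits to a sensor $\eta$, which all agents know. The class $\Upsilon$ of [1] consists of the sensors $s_k=\mathcal L_k'x_k$. The larger class $\Upsilon^+$ consists of the sensors
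$$s_k=\sum_{j\le k}\mathcal L_{k,j}'x_j+\vartheta_k,$$
where $\{\vartheta_k\}$ is any zero-mean Gaussian process independent of $x_1$ and $\{v_k\}$. The agent in charge at stage $k$ observes $s_1,\dots,s_k$.

*Objectives.* The designer and the friendly controller F minimize
$$\mathbb E\sum_{k=1}^n\big(\|x_{k+1}\|^2_{Q_{\rm F}}+\|u_k\|^2_{R_{\rm F}}\big).$$
After completing the squares and removing a constant, this becomes the performance measure of [1],
$$\mathbb E\sum_{k=1}^n\|u_k+K_kx_k\|^2_{\Delta_k}.\tag{1}$$
Here $K_k$ is the finite-horizon regulator gain and $\Delta_k\succeq R_{\rm F}$ is the associated weight. An attacker of type ${\rm A}_i$, $i=1,\dots,t$, who arrives at stage $\kappa$ minimizes
$$\mathbb E\sum_{k=\kappa}^n\big(\|x_{k+1}-z_i\|^2_{Q_{{\rm A}_i}}+\lambda_i\|x_{k+1}\|^2_{Q_{\rm F}}+\|u_k-u_{{\rm F},k}\|^2_{R_{{\rm A}_i}}\big).$$
Here $z_i$ is its *target*, and $u_{{\rm F},k}$ is the input that F would have applied had it remained in charge. All the $Q$'s are positive semi-definite, all the $R$'s are positive definite, and $\lambda_i\ge0$.

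*Handovers.* The first agent has a type $\theta\in\{{\rm F},{\rm A}_1,\dots,{\rm A}_t\}$ drawn from a distribution $\pi$. At each stage $k\ge2$, a *handover* occurs independently with probability $\rho$. The incumbent, of type $\theta$, is then replaced by a new agent, who has type $\theta'$ with probability $p_{\theta\theta'}$. We assume that $\pi$ is invariant under $(p_{\theta\theta'})$ and that the jump path is independent of the noises. A *tenure* is the set of stages held by one agent. In the terms of [1], the transition interval is one and there is no detection.

As in [1, Section IV-B], an arriving attacker presumes that F has been in charge so far, and plans to stay until the end. Whenever F is in charge, it applies its usual policy to the recorded outputs.

An *instance* consists of all these data except $n$, $\rho$, and $\eta$. Let $J_\rho(\eta)$ denote the resulting value of (1), and put
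$$V_n(\rho)=\inf_{\eta\in\Upsilon}J_\rho(\eta),\qquad V_n^+(\rho)=\inf_{\eta\in\Upsilon^+}J_\rho(\eta).$$
Let $\Omega$ be the event that no handover follows the arrival of an attacker. The *truncated problem* of [1, Remark 5] minimizes $J^\Omega_\rho(\eta)$, the value of (1) conditioned on $\Omega$.

**Remark 1.** *An agent's best response is unique almost surely under the history that it presumes. This also determines its behavior when the presumption is false. Indeed, the reactions are affine and $\Sigma_1,\Sigma_v\succ O$, so the outputs are Gaussian with the same support on every jump path. No tie-breaking is involved below.*

## III. Follower (Controller) Reactions After a Handover

Fix $\eta\in\Upsilon^+$. Let $\hat x_k$ be the conditional mean of $x_k$ for an observer who knows the outputs and the true past inputs. Known inputs can be subtracted from linear outputs. Hence the error $e_k=x_k-\hat x_k$ is a fixed linear function of $(x_1,v,\vartheta)$, and
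$$\hat x_{k+1}=A\hat x_k+Bu_k+\iota_{k+1},\qquad e_{k+1}+\iota_{k+1}=Ae_k+v_k,\tag{2}$$
with $\iota_1=\hat x_1$. The innovations $\iota_k$ are independent Gaussian vectors, and $e_k$ is independent of $\iota_1,\dots,\iota_k$.

Write $P_k=\operatorname{cov}(e_k)$ and $E_k=\operatorname{cov}(\iota_k)$. Then
$$P_1+E_1=\Sigma_1,\qquad P_{k+1}+E_{k+1}=AP_kA'+\Sigma_v.\tag{3}$$
Since $A$ is stable, these covariances are bounded uniformly over all sensors.

### A. The Reactions

Let $\tilde x_k$ be the estimate that the agent in charge computes from the inputs it presumes. Put $H=[\,I\;\;O\,]'$. The next lemma is a recursive form of [1, Theorem 1], with the uniform estimates that we need.

**Lemma 1.** *During its tenure, an agent of type $\theta$ who arrives at $\kappa$ uses*
$$\begin{aligned}u_k&=-K_k\tilde x_k+G_{\theta,k}\zeta_k+g_{\theta,k},\qquad \zeta_\kappa=H\tilde x_\kappa,\\ \zeta_{k+1}&=A_{\theta,k}\zeta_k+a_{\theta,k}+H(\tilde x_{k+1}-A\tilde x_k-Bu_k),\end{aligned}\tag{4}$$
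*where $\tilde x_k=[\,I\;\;I\,]\zeta_k$. The coefficients do not depend on $\eta$ or $\kappa$. The vectors $g_{\theta,k},a_{\theta,k}$ are bounded, and they vanish if the targets are zero. The matrices $K_k,\Delta_k,G_{\theta,k},A_{\theta,k}$ are within $Cq^{n-k}$ of fixed matrices $K,\Delta,G_\theta,A_\theta$. Both $A-BK$ and $A_\theta$ are stable.*

*Proof.* We use a standard fact: for a stabilizable and detectable regulator problem, the Riccati recursion converges geometrically to its stabilizing solution [8]. Both hypotheses hold here because $A$ is stable. This settles F, for which $G_{{\rm F},k}=O$ and $A_{{\rm F},k}=\operatorname{diag}(A-BK_k,A)$.

For an attacker, let $y_\kappa=0$ and $y_{k+1}=Ay_k+B(u_k-u_{{\rm F},k})$, and put $f_k=\tilde x_k-y_k$. Under the attacker's presumption, $u_{{\rm F},k}=-K_kf_k$, and $f_{k+1}$ equals $(A-BK_k)f_k$ plus an independent innovation. The estimation error adds only a constant to its cost. It therefore solves a fully observed linear-quadratic problem with state $\zeta_k=(f_k,y_k)$.

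Put $Q=Q_{{\rm A}_i}+\lambda_iQ_{\rm F}$. The terms of the value function that involve $y$ have the form $y'X_ky+2y'(\tilde X_kf+\check x_k)$. Here $X_k$ solves the Riccati recursion for $(A,B,Q,R_{{\rm A}_i})$. If $A^y_k$ is its closed-loop matrix, then
$$\tilde X_k=Q+(A^y_k)'\tilde X_{k+1}(A-BK_k),\qquad \check x_k=-Q_{{\rm A}_i}z_i+(A^y_k)'\check x_{k+1}.$$
Both recursions converge geometrically as $n-k$ grows. The optimal input satisfies
$$u_k-u_{{\rm F},k}=-(R_{{\rm A}_i}+B'X_{k+1}B)^{-1}B'\big(X_{k+1}Ay_k+\tilde X_{k+1}(A-BK_k)f_k+\check x_{k+1}\big).$$
This gives (4), where $A_{\theta,k}$ is block triangular with diagonal blocks $A-BK_k$ and $A_k^y$. $\square$

Consider matrices that differ from a fixed stable matrix by perturbations whose norms have a bounded sum. Their products over $l$ consecutive stages are $O(q^l)$, as one sees in a norm for which the stable matrix is a contraction. This applies to $A_{\theta,k}$ and to $A-BK_k$.

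### B. The Inherited Bias

Let $\bar x_k$ be the estimate obtained by running F's policy on the recorded outputs, so that the presumed inputs are $-K_j\bar x_j$. Define
$$b_k=\hat x_k-\bar x_k,\qquad \beta_k=\hat x_k-\tilde x_k,\qquad w_k=u_k+K_k\hat x_k,\qquad d_k=w_k-K_kb_k.$$
Thus $d_k$ is the true input minus the input presumed by $\bar x$.

For a linear function $\xi$ of $(x_1,v,\vartheta)$, let $\partial_j\xi=\mathbb E\{\xi v_j'\}\Sigma_v^{-1}$ be its coefficient of $v_j$. By independence,
$$\sum_j\|\partial_j\xi\|^2\le C\,\mathbb E\|\xi\|^2.\tag{5}$$

**Lemma 2.** *If the current tenure began at $\kappa$, then*
$$b_k=\sum_{j<k}(\partial_je_k)Bd_j,\qquad \beta_k=\sum_{j<\kappa}(\partial_je_k)Bd_j.\tag{6}$$

*Proof.* Suppose that an estimator presumes inputs $\tilde u_j$. The actual states and outputs are exactly those produced by the inputs $\tilde u_j$ and the noises $v_j+B(u_j-\tilde u_j)$. Its error is therefore $e_k$ evaluated at these shifted noises. For $\bar x$, the shift is $Bd_j$ at every stage. For $\tilde x$, it is $Bd_j$ before $\kappa$ and zero afterwards. $\square$

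### C. The Cost

On each jump path, (2), (4), and (6) express $w_k$ as an affine function of $\iota_1,\dots,\iota_k$. Since $u_k+K_kx_k=w_k+K_ke_k$, we have
$$J_\rho(\eta)=\sum_k\operatorname{tr}\{K_k'\Delta_kK_kP_k\}+\sum_k\mathbb E\|w_k\|^2_{\Delta_k}.\tag{7}$$

Let $W_{k,j}$ be the coefficient of $\iota_j$ in $w_k$. Suppose that $j\le k$ lie in one tenure of type $\theta$. The bias $\beta$ of that tenure does not depend on $\iota_j$, so $W_{k,j}$ equals
$$W^\theta_{k,j}:=G_{\theta,k}A_{\theta,k-1}\cdots A_{\theta,j}H=O(q^{k-j}).$$
Define
$$M_j^\rho=\sum_\theta\pi_\theta\sum_{k=j}^n(1-\rho)^{k-j}(W^\theta_{k,j})'\Delta_kW^\theta_{k,j},\qquad M=\sum_\theta\pi_\theta\sum_{l\ge0}(G_\theta A_\theta^lH)'\Delta\,G_\theta A_\theta^lH.$$
Lemma 1 and the inequality $1-(1-\rho)^l\le\rho l$ give
$$\|M_j^\rho-M_j^0\|\le C\rho,\qquad \|M_j^0-M\|\le Cq^{n-j}.\tag{8}$$

The cost that the innovations of one tenure cause at the first stage of the next is
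$$\mathcal D(\eta)=\sum_{j<k}\mathbb E\big[\mathbf 1\{k\text{ is the first handover after }j\}\operatorname{tr}\{W_{k,j}'\Delta_kW_{k,j}E_j\}\big].$$
Finally, put $\chi=1+\rho n$ if all targets are zero, and $\chi=1+\rho n^2$ otherwise.

**Lemma 3.** *There is a number $J^z=O(n)$, independent of $\eta$, such that*
$$J_0(\eta)=J^z+\sum_k\big(\operatorname{tr}\{K_k'\Delta_kK_kP_k\}+\operatorname{tr}\{M_k^0E_k\}\big).\tag{9}$$
*In particular, $J_0(\eta)=O(n)$. Moreover,*
$$J_\rho(\eta)\ge J_0(\eta)+\mathcal D(\eta)-C\chi.\tag{10}$$

*Proof.* Given the path, $\mathbb E\|w_k\|^2_{\Delta_k}$ is the squared weighted norm of the mean of $w_k$, plus the nonnegative terms $\operatorname{tr}\{W_{k,j}'\Delta_kW_{k,j}E_j\}$ for $j\le k$. For $\rho=0$, the means are bounded and independent of $\eta$. This gives (9), with $J^z=0$ for zero targets.

For $\rho>0$, we keep three disjoint groups of terms:

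- Pairs $(j,k)$ in a common tenure contribute $\sum_j\operatorname{tr}\{M_j^\rho E_j\}$.
- Pairs in which $k$ is the first handover after $j$ contribute $\mathcal D(\eta)$.
- The means on paths with no handover contribute at least $(1-\rho n)J^z$.

Now (7) and (8) give (10). $\square$

## IV. Leader (Sensor) Actions: Periodic Disclosure

In this section, $\eta\in\Upsilon$. Put $S_k=P_k+E_k$ and $N_k=P_kS_k^{-1}$. The Kalman filter gives $e_{k+1}=N_{k+1}(Ae_k+v_k)$ and $P_k=N_kS_kN_k'$. Since $cI\preceq S_k\preceq CI$,
$$(AN_k)S_k(AN_k)'=S_{k+1}-\Sigma_v\preceq q^2S_{k+1}.$$
Consequently,
$$\|(N_kA)\cdots(N_{j+1}A)\|\le Cq^{k-j}.\tag{11}$$

Suppose that two such filters use the same sensor matrices after stage $j$, starting from bounded covariances $P_j$ and $\check P_j$. Applying the second filter's gains to the first filter's data is suboptimal. Hence $P_k-\check P_k\preceq\Phi(P_j-\check P_j)\Phi'$, where $\Phi$ is the product in (11) for the second filter. Exchanging the two filters gives
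$$\|P_k-\check P_k\|\le Cq^{k-j}.\tag{12}$$

Put $\Psi_{k+1}=N_{k+1}(A-BK_k)$. Then (6) becomes
$$b_{k+1}=\Psi_{k+1}b_k+N_{k+1}Bw_k,\qquad \beta_\kappa=b_\kappa,\qquad \beta_{k+1}=N_{k+1}A\beta_k,\tag{13}$$
where the last equation holds within a tenure. Thus a bias decays once an agent has inherited it. Before that, it is driven by $\Psi_k$, which need not be stable.

We say that $\eta$ has *replay gain* at most $\Gamma\ge1$ if $\|\Psi_k\cdots\Psi_{j+1}\|\le\Gamma q^{k-j}$ for all $j<k$. Any fixed $q<1$ depending only on the instance may be used.

**Lemma 4.** *If $\eta\in\Upsilon$ has replay gain at most $\Gamma$ and $\rho\Gamma^2\le c$, then*
$$|J_\rho(\eta)-J_0(\eta)|\le C\rho\Gamma^2n.$$

*Proof.* Let $\zeta^\theta_k,w_k^\theta$ be the processes obtained from the same innovations when one agent of type $\theta$ is in charge throughout. Their second moments are bounded. Put
$$U_k=\|\hat x_k\|+\|b_k\|+\sum_\theta\|\zeta_k^\theta\|,\qquad \Lambda=\max_{k\le n}\mathbb E\|w_k\|^2<\infty.$$
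From (13) and $\hat x_{k+1}=(A-BK_k)\hat x_k+Bw_k+\iota_{k+1}$, we obtain $\mathbb EU_k^2\le C\Gamma^2(1+\Lambda)$.

Consider a tenure of type $\theta$ that begins at $\kappa\ge2$. By (11) and (13), $\|\beta_k\|\le Cq^{k-\kappa}U_\kappa$. The difference $\zeta_k-\zeta_k^\theta$ starts with norm $O(U_\kappa)$. It follows the recursion with matrices $A_{\theta,k}$ and input $H(A\beta_k-\beta_{k+1})$. Also,
$$w_k-w_k^\theta=G_{\theta,k}(\zeta_k-\zeta_k^\theta)+K_k\beta_k.$$
Hence
$$\|w_k-w_k^\theta\|\le Cq^{k-\kappa}U_\kappa.\tag{14}$$
During the first tenure, this difference is zero.

Let $\theta_k$ be the type in charge at $k$. A handover at $\kappa$ has probability $\rho$, and it is jointly independent of $U_\kappa$ and the processes $w^\theta$. Summing over the possible values of $\kappa$ in (14) gives
$$\mathbb E\|w_k-w_k^{\theta_k}\|^2\le C\rho\Gamma^2(1+\Lambda),\qquad \mathbb E\big[\|w_k-w_k^{\theta_k}\|\,\|w_k^{\theta_k}\|\big]\le C\rho\Gamma\sqrt{1+\Lambda}.$$
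The first bound implies $\Lambda\le C+C\rho\Gamma^2(1+\Lambda)$, so $\Lambda\le C$ when $\rho\Gamma^2$ is small. Since $\theta_k$ has law $\pi$ and is independent of the noises, replacing $w_k$ by $w_k^{\theta_k}$ in (7) gives $J_0(\eta)$. The two bounds show that this replacement changes each stage cost by $O(\rho\Gamma^2)$. $\square$

Let $\eta^T\in\Upsilon$ be obtained from $\eta$ by setting $s_k=x_k$ whenever $T$ divides $k$.

**Theorem 1.** *For every instance, there are $c,C,\rho_0>0$ such that the following holds. For all $n$, all $0<\rho\le\rho_0$, and all $\eta\in\Upsilon$, the period $T=\lfloor c\log(1/\rho)\rfloor$ gives*
$$J_\rho(\eta^T)\le J_0(\eta)+\frac{Cn}{\log(1/\rho)}.$$

*Proof.* By (3) and (9), $J_0$ is affine in the $P_k$ with bounded coefficients. Applying (12) after each of the at most $n/T$ disclosures gives $J_0(\eta^T)\le J_0(\eta)+Cn/T$.

The matrices $\Psi_k$ are uniformly bounded, and they vanish at disclosures. The replay gain of $\eta^T$ is therefore at most $C^T$, which is at most $\rho^{-1/4}$ for small $c$. By Lemma 4, the handovers add at most $C\sqrt\rho\,n$. $\square$

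**Remark 2.** *Full disclosure has $N_k=O$, and a sensor with no output has $N_k=I$. Both have bounded replay gain. The two baselines of [1] thus have $J_\rho=O(n)$ for $\rho\le\rho_0$.*

## V. Leader (Sensor) Actions: A Matching Lower Bound

### A. The Stationary Optimum

By (3), (8), and (9), the stationary version of the design problem without handovers is the SDP
$$\min\ \operatorname{tr}\{K'\Delta KP\}+\operatorname{tr}\{ME\}\quad\text{subject to}\quad P+E=APA'+\Sigma_v,\quad P,E\succeq O.$$
It is strictly feasible and has a compact feasible set. Hence there are an optimal pair $(P^*,E^*)$ and a symmetric dual matrix $Y$ with
$$Z_1:=K'\Delta K+A'YA-Y\succeq O,\qquad Z_2:=M-Y\succeq O,\qquad Z_1P^*=Z_2E^*=O.\tag{15}$$

We call the instance *regular* if these can be chosen with $Z_1+Z_2\succ O$, and we then fix such a choice. The kernels of $Z_1$ and $Z_2$ intersect trivially. They span $\mathbb R^m$ because $P^*+E^*\succ O$. Let $N$ be the projection onto $\ker Z_1$ along $\ker Z_2$, and define
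$$\eta^*:\ s_k=(I-N)x_k,\qquad \Psi=N(A-BK).$$

If $x\sim\mathbb N(0,P^*+E^*)$, then $Nx$ and $(I-N)x$ are independent, with covariances $P^*$ and $E^*$. Thus $P^*$ is a fixed point of the Kalman recursion for $\eta^*$. By (11) and (12), $NA$ is stable, and under $\eta^*$ both $P_k-P^*$ and $N_k-N$ are $O(q^k)$. The matrix $\Psi$ is the steady-state dynamics matrix of F's compensator under $\eta^*$.

For any $\eta\in\Upsilon^+$, define
$$\sigma_k=\operatorname{tr}\{Z_1P_k\}+\operatorname{tr}\{Z_2E_k\}\ge0.$$
This is a rotated stage cost, as used in economic model predictive control [9]. The next lemma shows that it measures both the loss of nominal optimality and the departure from the error dynamics of $\eta^*$.

**Lemma 5.** *In a regular instance, $J_0(\eta^*)$, $V_n(0)$, and $V_n^+(0)$ differ by $O(1)$. For every $\eta\in\Upsilon^+$,*
$$\sum_k\sigma_k=J_0(\eta)-V_n^+(0)+O(1).\tag{16}$$
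*Moreover, for $k\ge2$,*
$$e_k=N(Ae_{k-1}+v_{k-1})+r_k,\qquad \mathbb E\|r_k\|^2\le C\sigma_k.\tag{17}$$

*Proof.* By (3) and (15), for $k\ge2$,
$$\operatorname{tr}\{K'\Delta KP_k\}+\operatorname{tr}\{ME_k\}=\sigma_k+\operatorname{tr}\{Y\Sigma_v\}+\operatorname{tr}\{A'YA(P_{k-1}-P_k)\}.$$
The last term telescopes. With Lemma 1, (8), and (9), this gives
$$J_0(\eta)=J^z+n\operatorname{tr}\{Y\Sigma_v\}+\sum_k\sigma_k+O(1).$$
Under $\eta^*$ we have $\sigma_k=O(q^k)$. This proves the first assertion and (16).

By (2), $r_k=(I-N)e_k-N\iota_k$. Since $\ker(I-N)=\ker Z_1$ and $\ker N=\ker Z_2$, we have $(I-N)'(I-N)\preceq CZ_1$ and $N'N\preceq CZ_2$. This proves (17). $\square$

Substitute (17) into (6), and apply (5) with the Cauchy–Schwarz inequality. Whatever memory or noise the sensor uses, we obtain
$$\|b_{k+1}-N(Ab_k+Bd_k)\|\le C\sqrt{\sigma_{k+1}}\Big(\sum_{l\le k}\|d_l\|^2\Big)^{1/2}.\tag{18}$$
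This holds for every sequence $d$, with $b$ given by (6).

### B. Growth of the Bias

By (4), an arriving agent of type $\theta$ applies the gain $K_{\theta,k}=K_k-G_{\theta,k}H$ at its first stage. Write $K_\theta=K-G_\theta H$.

We call a regular instance *fragile* if there are types $\theta,\theta'$ with $\pi_\theta p_{\theta\theta'}>0$ that satisfy two conditions:

1. $\Psi$ has an eigenvalue $\mu$ with $|\mu|>1$ and a corresponding left (row) eigenvector $\omega$ such that
$$\omega NBG_\theta(\mu I-A_\theta)^{-1}H(I-N)\ne0.$$
2. The pair $(\Psi,K_{\theta'})$ is detectable.

The first condition says that the incumbent excites an unstable mode of the compensator. The second says that the successor reacts to such modes. It holds automatically for $\theta'={\rm F}$, because $\Psi+NBK=NA$ is stable.

Call a window $[j,j+T]\subset[2,n]$ *$\varepsilon$-quiet* if $\sigma_k\le\varepsilon^2$ and $q^{n-k}\le\varepsilon$ at all its stages, with $q$ as in Lemma 1.

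**Lemma 6.** *In a fragile instance, there are $\varepsilon,c,\rho_0,T_0>0$ with the following property. Let $\eta\in\Upsilon^+$, $\rho\le\rho_0$, and $T\ge T_0$. If $[j,j+T]$ is $\varepsilon$-quiet, then the terms of $\mathcal D(\eta)$ with this index $j$ sum to at least $\rho e^{cT}$.*

*Proof.* The constants in Steps 1–3 do not depend on $\varepsilon$ or $T$. Put
$$\mathcal A=\begin{bmatrix}A_\theta&O\\NBG_\theta&\Psi\end{bmatrix}.$$
Write $\xi=\xi^++\xi^-$ for the decomposition into the spectral subspaces of $\mathcal A$ with eigenvalues of modulus $>1$ and $\le1$, respectively.

*Step 1: A direction that the sensor reveals.* The row vector $[\,\omega NBG_\theta(\mu I-A_\theta)^{-1}\;\;\omega\,]$ is a left eigenvector of $\mathcal A$ for $\mu$. Condition 1 therefore provides a fixed real $h\in\ker N$ with $(Hh,0)^+\ne0$.

By (2) and (17), $\iota_j=(I-N)(Ae_{j-1}+v_{j-1})-r_j$. Thus $h_j:=(\partial_{j-1}\iota_j)h$ satisfies
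$$h_j=h+O(\varepsilon),\qquad E_j\succeq(\partial_{j-1}\iota_j)\Sigma_v(\partial_{j-1}\iota_j)'\succeq c\,h_jh_j'.\tag{19}$$

*Step 2: The response grows.* In the rest of the proof, $\zeta_k,b_k,\hat x_k,d_k$ denote the linear responses to $\iota_j=h_j$, with the other innovations and the affine terms set to zero. We take one agent of type $\theta$ to be in charge from $j$ onward. All responses vanish before $j$, so the earlier jump path is irrelevant.

The vector $\xi_k=(\zeta_k,b_k)$ starts at $(Hh_j,0)$, and $\|\zeta_k\|+\|\hat x_k\|\le Cq^{k-j}$. We also have $d_k=G_{\theta,k}\zeta_k-K_kb_k$. By (4), (18), and quietness, for $j\le k<j+T$,
$$\|\xi_{k+1}-\mathcal A\xi_k\|\le C\varepsilon\Big(\sum_{l=j}^k\|\xi_l\|^2\Big)^{1/2}.\tag{20}$$

Choose $1<\mu_0<\mu_1<\mu_2$ and norms $|\cdot|$ on the two subspaces such that $|\mathcal A\xi^+|\ge\mu_2|\xi^+|$ and $|\mathcal A\xi^-|\le\mu_0|\xi^-|$. For small $\varepsilon$, (19) gives $|\xi_j^+|\ge c$ and $|\xi_j^-|\le C_0|\xi_j^+|$, for a fixed $C_0\ge1$. We claim that throughout the window,
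$$|\xi_k^-|\le C_0|\xi_k^+|,\qquad |\xi_k^+|\ge\mu_1|\xi_{k-1}^+|\quad(k>j).$$

Suppose that these inequalities hold up to $k$. Summing a geometric series bounds the right side of (20) by $C\varepsilon|\xi_k^+|$. Hence
$$|\xi_{k+1}^+|\ge(\mu_2-C\varepsilon)|\xi_k^+|,\qquad |\xi_{k+1}^-|\le(\mu_0C_0+C\varepsilon)|\xi_k^+|.$$
For small $\varepsilon$, this closes the induction. Since $\zeta_k$ decays,
$$\sum_{k=j}^{j+T}\|b_k\|^2\ge c\mu_1^{2T}-C.\tag{21}$$

*Step 3: The successor acts on the bias.* Suppose that the first handover after $j$ occurs at $k$, to type $\theta'$. The new agent starts from $\bar x_k=\hat x_k-b_k$, so
$$W_{k,j}h_j=o_k:=(K_k-K_{\theta',k})\hat x_k+K_{\theta',k}b_k.$$
Define $o_j$ by the same formula. It is bounded because $b_j=0$.

By Condition 2, there is a matrix $L$ such that $\Psi-LK_{\theta'}$ is stable. Step 2 bounds the error in (20) by $C\varepsilon(\|\zeta_k\|+\|b_k\|)$. Therefore
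$$b_{k+1}=(\Psi-LK_{\theta'})b_k+Lo_k+O(\|\zeta_k\|+\varepsilon\|b_k\|).$$
A stable linear recursion has finite $\ell^2$ gain, so
$$\sum_{k=j}^{j+T}\|b_k\|^2\le C+C\sum_{k=j+1}^{j+T}\|o_k\|^2+C\varepsilon^2\sum_{k=j}^{j+T}\|b_k\|^2.$$
We fix $\varepsilon$ small enough to absorb the last term. Then (21) gives
$$\sum_{k=j+1}^{j+T}\|o_k\|^2\ge c\mu_1^{2T}-C.$$

*Step 4: Averaging over the handover.* The probability that $\theta$ is in charge at $j$ and that the next handover occurs at $k$, to $\theta'$, is $\pi_\theta p_{\theta\theta'}\rho(1-\rho)^{k-j-1}$. On this event, (19) and $\Delta_k\succeq R_{\rm F}$ bound the trace in $\mathcal D(\eta)$ below by $c\|o_k\|^2$. The terms with index $j$ thus sum to at least
$$c\rho(1-\rho)^T(c\mu_1^{2T}-C).$$
Choose $\rho_0$ with $(1-\rho_0)\mu_1^2>1$, and then choose $T_0$ large. $\square$

### C. The Price of Handovers

A sensor must either interrupt the quiet windows, at a nominal cost, or accept the growth within them. The following theorem makes this trade-off precise.

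**Theorem 2.** *In a fragile instance, there are $c,\rho_0,T_0>0$ and $C\ge1$ such that the following holds. For all $n$, $\rho\le\rho_0$, integers $T\ge T_0$, and $\eta\in\Upsilon^+$, with $X=J_0(\eta)-V_n^+(0)$,*
$$J_\rho(\eta)\ge V_n^+(0)+X+\rho e^{cT}\max\Big\{0,\ \frac n{2T}-C(X+1)\Big\}-C\chi.\tag{22}$$

*Proof.* The interval $[2,n]$ contains at least $n/(2T)-2$ disjoint windows of the form $[j,j+T]$. By (16), at most $(X+C)/\varepsilon^2$ stages have $\sigma_k>\varepsilon^2$. Only $O(1)$ stages have $q^{n-k}>\varepsilon$. Hence at least $n/(2T)-C(X+1)$ of the windows are quiet. Apply Lemma 6 to each of them, and then apply (10). $\square$

We can now collect the results.

**Theorem 3.** *Consider a regular instance, and let $0<\rho\le\rho_0$.*

*(a) If $\Psi$ is stable, then $J_\rho(\eta^*)\le V_n(0)+C(1+\rho n)$.*

*(b) If the instance is fragile, the targets are zero, and $n\ge C\log(1/\rho)$, then*
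$$\frac{cn}{\log(1/\rho)}\le V_n^+(\rho)-V_n(0)\le V_n(\rho)-V_n(0)\le\frac{Cn}{\log(1/\rho)}.$$

*(c) Suppose that the instance is fragile, with arbitrary targets, that $n$ is sufficiently large, and that $e^{-cn}\le\rho\le n^{-2}$. If $\eta$ minimizes $J^\Omega_\rho$ to within an additive error of one, over either $\Upsilon$ or $\Upsilon^+$, then*
$$J_\rho(\eta)\ge e^{cn}.$$
*The discarded event has probability at most $\rho n$, and both full disclosure and no output have $J_\rho=O(n)$.*

*Proof.* (a) Under $\eta^*$, we have $\Psi_k-\Psi=O(q^k+q^{n-k})$. The replay gain is therefore bounded, and Lemmas 4 and 5 apply.

(b) The upper bound is Theorem 1. For the lower bound, take $T=\lceil c^{-1}\log(1/\rho)\rceil$ in (22), so that $\rho e^{cT}\ge1$. For every $X\ge0$,
$$X+\max\Big\{0,\frac n{2T}-C(X+1)\Big\}\ge\frac n{2CT}-1.$$
With Lemma 5, this gives
$$V_n^+(\rho)-V_n(0)\ge\frac{cn}{\log(1/\rho)}-C(1+\rho n).$$
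The assumptions on $\rho$ and $n$ absorb the last term.

(c) On $\Omega$, every agent's presumption is correct, so $\beta_k=0$. By Lemma 1, the expected cost on each such path is $O(n)$, uniformly in the sensor. Given $\Omega$, the probability of any handover is at most $\rho n$. Hence
$$|J_\rho^\Omega(\eta)-J_0(\eta)|\le C\rho n^2\le C$$
for all sensors. By Lemma 5, a sensor as in the statement has $X\le X_0$ for a constant $X_0$.

Take $T=\lfloor n/(2C(X_0+1)+2)\rfloor$ in (22). The maximum is then at least one, so $J_\rho(\eta)\ge\rho e^{c_1n}-C$ for some $c_1>0$ and all large $n$. This proves the bound with $c=c_1/3$. The last assertion follows from a union bound and Remark 2. $\square$

**Remark 3.** *Suppose instead that attackers know all past inputs, while F remains a fixed program fed by the sensor. This sets $\beta_k=0$ during the attackers' tenures and leaves the proofs unchanged, provided that fragility holds with $\theta'={\rm F}$. Thus a well-informed attacker who leaves undetected produces the same effect.*

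**Remark 4.** *Fragility requires the stationary optimum to have an impact on ordinary operation. If $KP^*=O$, then $KN=O$. In that case $\Psi$ has the eigenvalues of $(A-BK)N=AN$, and it is stable.*

## VI. Illustrative Example

We take two identical stable subsystems with correlated noise. The designer cares about the first, and the attackers care about the second. For $\varphi\in(0,\pi/4)$ and any attack probability $p\in(0,1)$, let
$$A=\tfrac12I_2,\qquad B=I_2,\qquad \Sigma_v=\begin{bmatrix}1&\sin2\varphi\\ \sin2\varphi&1\end{bmatrix},$$
$$Q_{\rm F}=\operatorname{diag}(7,0),\qquad R_{\rm F}=\operatorname{diag}(8,20/p),$$
with any $\Sigma_1\succ O$. Two attackers share the parameters
$$Q_{{\rm A}_i}=\operatorname{diag}(0,7),\qquad R_{{\rm A}_i}=8I_2,\qquad \lambda_i=0,\qquad z_i=0.$$
Let $\pi=(1-p,\,p/2,\,p/2)$. A handover keeps F in place and exchanges ${\rm A}_1$ with ${\rm A}_2$. It therefore never changes the objective being pursued.

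*Reactions.* The scalar Riccati equation $X=7+\frac14\cdot\frac{8X}{X+8}$ has the positive solution $X=8$, with gain $1/4$. Hence
$$K=\operatorname{diag}(\tfrac14,0),\qquad \Delta=\operatorname{diag}(16,20/p).$$
An attacker copies F in the first coordinate and solves the same scalar problem in the second. Its limiting policy is $u_k=-\tilde x_k/4$. Thus, for either attacker,
$$K_\theta=\tfrac14I_2,\qquad G_\theta A_\theta^lH=\operatorname{diag}(0,-4^{-l-1}).$$
It follows that $K'\Delta K=\operatorname{diag}(1,0)$ and $M=\operatorname{diag}(0,4/3)$.

*Regularity.* Put $\gamma=\cos2\varphi$, and define the dual bases
$$t_1=\begin{bmatrix}\cos\varphi\\ \sin\varphi\end{bmatrix},\quad t_2=\begin{bmatrix}\sin\varphi\\ \cos\varphi\end{bmatrix},\quad \ell_1=\frac1\gamma\begin{bmatrix}\cos\varphi\\ -\sin\varphi\end{bmatrix},\quad \ell_2=\frac1\gamma\begin{bmatrix}-\sin\varphi\\ \cos\varphi\end{bmatrix}.$$
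Then $\Sigma_v=t_1t_1'+t_2t_2'$ and $\operatorname{diag}(1,-1)=\gamma(\ell_1\ell_1'-\ell_2\ell_2')$. Choose
$$P^*=\tfrac43t_2t_2',\qquad E^*=t_1t_1',\qquad Y=M-\tfrac{4\gamma}3\ell_2\ell_2'.$$
The pair $(P^*,E^*)$ is feasible, and (15) holds with $Z_1=\gamma\ell_1\ell_1'$ and $Z_2=\frac{4\gamma}3\ell_2\ell_2'$. The instance is therefore regular, with $N=t_2\ell_2'$.

The sensor $\eta^*$ reveals $\ell_1'x_k$. Without handovers, its long-run cost per stage is $\frac43(1-\gamma)$, compared with $\frac43$ for both full disclosure and no output.

*Fragility.* The matrix $\Psi=t_2\ell_2'\operatorname{diag}(\frac14,\frac12)$ has rank one. Its nonzero eigenvalue is
$$\mu=\frac{\frac12\cos^2\varphi-\frac14\sin^2\varphi}{\gamma}=\frac38+\frac1{8\gamma},$$
with left eigenvector $\omega=\ell_2'\operatorname{diag}(\frac14,\frac12)$. Since $\omega N=\mu\ell_2'$,
$$\omega NBG_\theta(\mu I-A_\theta)^{-1}Ht_1=-\frac{\mu\sin\varphi\cos\varphi}{\gamma(4\mu-1)}\ne0$$
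whenever $\mu>1$. Condition 2 holds because $K_{\theta'}=\frac14I_2$ is invertible.

Thus the behavior changes exactly at $\gamma=1/5$, where the squared noise correlation is $24/25$:

- If $\sin^22\varphi<24/25$, then $\Psi$ is stable, and rare handovers add $O(1+\rho n)$.
- If $\sin^22\varphi>24/25$, then the instance is fragile. In the ranges of Theorem 3, the least added cost is $\Theta(n/\log(1/\rho))$, and the truncated optimum has exponential cost.

For instance, $\gamma=1/9$ gives $\mu=3/2$. At $\rho=n^{-2}$, a second infiltration has probability at most $1/n$. Ignoring it costs $e^{\Omega(n)}$, and the best linear defense against it adds $\Theta(n/\log n)$.

## VII. Conclusion

For open-loop stable plants under the attack model of [1], rarity alone does not justify discarding consecutive infiltrations. An optimal sensor can make the friendly compensator unstable, and a successor then inherits an exponentially large bias. Periodic disclosure repairs this within the class of linear memoryless sensors. On fragile instances with zero targets and sufficiently long horizons, its added cost has the best order available to linear sensors, even with memory and noise.

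We have not determined the leading constant, or the optimal order for instances that are not regular or in which $\Psi$ has spectral radius exactly one. The lower bound also does not cover nonlinear sensors, or models in which every successor forms Bayesian beliefs about earlier infiltrations.
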